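# An Exponential Separation between One-to-One and One-to-All Event-Triggered Resource Allocation under Varying Curvature or Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares two event-triggered implementations of the Laplacian-gradient flow for the scalar resource allocation problem (RAP). An agent either holds one sample for all its neighbors (one-to-all) or holds one sample per link (one-to-one). The network is any connected, undirected, unit-weight graph with $n\ge3$ agents and instantaneous links. The task is to halve the disagreement of the marginal costs while keeping them bounded. Firstly, if the curvatures of the costs may switch unpredictably between $1$ and $\kappa$, every causal one-to-all trigger needs $\Omega((\log\kappa)^{n-3})$ broadcasts in the worst case, and at least $2^{n-3}$ for large $\kappa$. If the held values instead have finite precision and a positive dead band, some fixed quadratic costs force exponentially many broadcasts, even from a trigger that knows them. Secondly, a local one-to-one trigger with one-bit updates performs the task with polynomially many messages, whatever the curvatures are. Finally, for fixed strongly convex costs, synchronized clocks and known bounds on three global constants, a dynamic version reaches accuracy $\varepsilon$ with $O(\mathrm{poly}(n)\log(1/\varepsilon))$ messages, independently of the condition number and without Zeno behavior.

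**Keywords:** resource allocation problem; event-triggered communication; one-to-one triggering; message complexity; rotor walk

## 1. Introduction

In the RAP, a group of agents divides a fixed demand at minimum total cost. The Laplacian-gradient flow solves it by moving resource along each link in proportion to the difference of the marginal costs [1,2]. The demand is met at every instant, so the flow can be applied directly to a running plant. Event-triggered communication replaces the marginal costs by held samples in order to save messages [3].

There are two ways to hold the samples. In a *one-to-all* strategy, an agent refreshes all its neighbors together. In a *one-to-one* strategy, each link has its own triggering times [4]. Guo, Chen, Yue, Jiang and Chen [5] designed a dynamic event-triggered strategy of each kind for the RAP, and proved convergence and the absence of Zeno behavior. They suggested that the one-to-one strategy may be more efficient. Their simulation does not support this, since it reports 103 broadcasts against 408 link messages.

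Later work has improved other guarantees. Positive minimum inter-event times are known for consensus [6] and for both node-based and edge-based observers [7]. Dynamic triggers for the RAP now cover general convex costs [8]. A one-bit Laplacian-gradient method is given in [9], with a step size that depends on the curvature. Event-triggered and periodic broadcasting are compared rigorously for noisy consensus in [10]. To our knowledge, no earlier result separates the one-to-one strategy from *all* one-to-all triggers, or bounds the messages of this flow independently of the curvature.

This paper proves that the gap between the two strategies can be exponential on every connected network. The main contributions are as follows.

1. One-to-all triggering needs exponentially many broadcasts to halve the disagreement with bounded marginal costs. This holds for real-valued samples when the curvatures vary unpredictably over a large range (Theorem 1). It also holds for suitable fixed quadratic costs when the held values have finite precision and a dead band (Theorem 2).
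2. A one-to-one trigger performs the same task with polynomially many one-bit messages for all curvatures (Theorem 3). It uses no model of the costs and, unlike the triggers of [5], does not monitor the current states of the neighbors.
3. For fixed strongly convex costs, adding a counter and a clock to each agent gives exponential convergence, with a message count independent of the condition number (Theorem 4).

Several ideas come from elsewhere. The recursion in Lemma 3 follows the pattern of Chazelle's lower bound for averaging systems [11]. The proof of Theorem 2 is reminiscent of exponential examples for least-index pivoting [12]. One-bit level-crossing sampling appears in [13], and the chattering of stiff states under it is known in simulation [14]. Round-robin service is the rotor-router mechanism, which has been used for load balancing [15] and studied with antiparticles [16]. The potential in Theorem 3 combines the meeting-time argument of Coppersmith, Tetali and Winkler [17] with a rotor correction in the style of Holroyd and Propp [18].

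Section 2 gives the preliminaries and the problem. Sections 3 and 4 treat the one-to-all and one-to-one strategies. Section 5 contains examples, and Section 6 concludes.

**Notation 1.** The main symbols are listed in Table 1.

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $e_i$, $\mathbf 1$ | The $i$th coordinate vector; the vector of ones |
| $\operatorname{osc}(v)$ | $\max_i v_i-\min_i v_i$ |
| $[a]_+$ | $\max\{a,0\}$ |
| $n$, $m$ | The numbers of agents and edges |
| $\mathcal N_i$, $d_i$, $\Delta$ | The neighbors of $i$; their number; the largest degree |
| $\mathrm{Fib}_k$ | Fibonacci numbers, with $\mathrm{Fib}_0=0$ and $\mathrm{Fib}_1=1$ |

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

**Assumption 1.** The graph is simple, undirected and connected, has unit weights, and has $n\ge3$ vertices.

Let $L$ be the Laplacian, $L^\dagger$ its pseudoinverse and $\lambda_2$ its smallest positive eigenvalue. Let $r$ be any upper bound on the effective resistances $(e_i-e_j)^\top L^\dagger(e_i-e_j)$, and put

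$$H=mr .$$

One may always take $r=n-1$, so that $H\le n^3/2$. On a ring one may take $H=n^2/4$.

**Lemma 1.** Under Assumption 1:

(a) $\operatorname{osc}(v)^2\le r\,v^\top Lv$ and $\operatorname{osc}(v)\le r\sum_i[(Lv)_i]_+$ for every $v\in\mathbb R^n$. In particular, $H\ge1$.

(b) There is a symmetric matrix $G$ with $|G_{ij}|\le r$ and $LG=I-\pi\mathbf 1^\top$, where $\pi_i=d_i/(2m)$.

**Proof.** Put $g=L^\dagger(e_i-e_j)$. Then $v_i-v_j=g^\top Lv$ and $g^\top Lg=g_i-g_j\le r$, so the Cauchy–Schwarz inequality gives the first bound. By the maximum principle, the entries of $g-g_j\mathbf 1$ lie in $[0,r]$. The identity $v_i-v_j=(g-g_j\mathbf 1)^\top Lv$ then gives the second bound. Taking $v=e_i$ in the first bound gives $1\le rd_i\le H$.

For (b), take $G_{ij}=(e_i-\pi)^\top L^\dagger(e_j-\pi)$. Each $e_i-\pi$ is a convex combination of the vectors $e_i-e_k$, so its $L^\dagger$-seminorm is at most $\sqrt r$. The formula for $LG$ follows from $L\mathbf 1=0$ and $LL^\dagger(e_j-\pi)=e_j-\pi$. ∎

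**Lemma 2.** Under Assumption 1, the vertices can be labeled so that $2$ is adjacent to $1$ and every $j\ge3$ has a neighbor in $\{1,\dots,j-2\}$.

**Proof.** Give label $1$ to a centroid of a spanning tree. Each branch at this vertex has at most $\lfloor n/2\rfloor=\lceil(n-1)/2\rceil$ vertices. Hence the other $n-1$ labels can be shared among the branches so that no branch gets two consecutive labels. To do so, take the branches by decreasing size and hand out first the even and then the odd labels. Within each branch, assign the labels in order of depth. The parent of any $j\ge3$ then has label at most $j-2$. ∎

### 2.2. Problem Statement

The RAP is

$$\min\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=D. \tag{1}$$

Write $\phi_i=f_i'(x_i)$ for the marginal cost, and $\hat\phi_i^j$ for the value that agent $i$ last sent to agent $j$. As in [5], the state starts from a feasible point and follows

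$$\dot x_i=\sum_{j\in\mathcal N_i}\big(\hat\phi_j^i-\hat\phi_i^j\big),\qquad \dot\phi_i=h_i(t)\,\dot x_i , \tag{2}$$

where $h_i$ is the curvature of the cost. The flows are antisymmetric, so $\sum_ix_i=D$ at all times. Messages arrive instantly and are never lost. Each result below uses one of two models for the costs.

**Assumption 2 (fixed costs).** Each $f_i$ is twice continuously differentiable on an open interval $X_i\ni x_i(0)$, with $f_i''\ge\mu>0$ and $f_i'(X_i)=\mathbb R$. Here $h_i(t)=f_i''(x_i(t))$.

This allows capacity limits enforced by arbitrarily steep barriers. The optimum $x^*$ has a common marginal cost, which by feasibility lies between $\min_i\phi_i$ and $\max_i\phi_i$. Hence the *disagreement* $S(t)=\operatorname{osc}\phi(t)$ satisfies

$$|x_i(t)-x_i^*|\le S(t)/\mu . \tag{3}$$

**Assumption 3 (varying curvature).** The $h_i$ in (2) are arbitrary measurable functions with values in $[\mu,\kappa\mu]$, where $\mu>0$.

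This describes costs whose curvatures change in time while the marginal costs remain continuous.

**Definition 1.** A run *halves the disagreement within the bound $M$* at time $T$ if $S(T)\le S(0)/2$ and $|\phi_i(t)|\le M$ for all $i$ and all $t\le T$. The transmissions made in $(0,T)$ are counted. A broadcast counts once, however many neighbors receive it.

## 3. The One-to-All Strategy

In this section, $\hat\phi_i^j=\hat\phi_i$ for all $j\in\mathcal N_i$, and $\hat\phi(0)=\phi(0)$. Define the *residual*

$$\rho_i(v)=\frac1{d_i}\sum_{j\in\mathcal N_i}v_j-v_i .$$

Then (2) becomes $\dot\phi_i=h_id_i\rho_i(\hat\phi)$. A *hold* is a time interval between consecutive updates. Both lower bounds use the initial state $\phi(0)=e_{n-1}$, for a suitable labeling.

First, consider triggers with exact real-valued samples, so that a broadcast by $i$ at time $t$ sets $\hat\phi_i=\phi_i(t)$. A trigger is *causal* if its decision at time $t$ is a function of the states of all agents on $[0,t]$ and of the curvatures on $[0,t)$. This includes the one-to-all triggers of [5] and every centralized deterministic rule.

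The proof forces such a trigger to follow a long Gauss–Seidel sequence. To *relax* vertex $i$ in a vector $v$ is to add $\rho_i(v)$ to $v_i$. The number $\rho_i(v)$ is called the *step*.

Let $\gamma=2$ if the graph has a Hamiltonian path, and label the vertices along it. Otherwise let $\gamma=n$, and use the labels of Lemma 2. In both cases every set $\{1,\dots,k\}$ is connected. So each $k\ge2$ is joined to $k-1$ by a path $P_k$ with at most $\gamma$ edges and with interior in $\{1,\dots,k-2\}$. Put $p=\Delta^{-\gamma}$.

**Lemma 3.** For every integer $\ell\ge0$, starting from $e_{n-1}$, there is a sequence of

$$J=\sum_{t=0}^{n-3}\binom{\ell}{t}$$

relaxations of vertices in $\{1,\dots,n-2\}$ in which every step is at least $p^{\ell+1}$.

**Proof.** Call $v$ admissible if $\rho_i(v)\ge0$ for all $i\le n-2$. The vector $e_{n-1}$ is admissible. Relaxing $i$ with step $a\ge0$ sets $\rho_i$ to zero and raises the residual of each neighbor by at least $a/\Delta$. It changes no other residual, so admissibility is preserved.

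Put $J(k,\ell)=\sum_{t<k}\binom\ell t$. We prove the following claim by induction on $\ell$. *If $v$ is admissible, $k\le n-2$ and $\rho_k(v)\ge a>0$, then there are at least $J(k,\ell)$ relaxations in $\{1,\dots,k\}$, beginning with $k$, whose steps are all at least $ap^\ell$.*

If $k=1$ or $\ell=0$, relax $k$ once. Otherwise, relax $k$ and then the interior vertices of $P_k$ in order. These steps are at least $ap$, and afterwards $\rho_{k-1}\ge ap$. Append the sequence for $(k-1,\ell-1,ap)$.

By now the successor of $k$ on $P_k$ has been relaxed with a step of at least $a/\Delta$, and $k$ has not been relaxed again. Thus $\rho_k\ge a/\Delta^2\ge ap$, and we can append the sequence for $(k,\ell-1,ap)$. The claim follows from $J(k,\ell)=J(k-1,\ell-1)+J(k,\ell-1)$.

Starting from $e_{n-1}$, relax the interior vertices of $P_{n-1}$ in order. These steps are at least $p$, and afterwards $\rho_{n-2}\ge p$. Apply the claim with $k=n-2$ and $a=p$, and keep the first $J$ relaxations. ∎

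**Theorem 1.** Under Assumption 1, let $M\ge1$, let $\ell\ge0$ be an integer, and suppose that

$$\kappa>18M^2\Delta\,\big(8\Delta^{2\gamma}\big)^{\ell+1}. \tag{4}$$

For every causal one-to-all trigger with exact samples, there are piecewise constant curvatures $h_i(t)\in\{1,\kappa\}$ with the following property. The run from $\phi(0)=e_{n-1}$ cannot halve the disagreement within the bound $M$ with fewer than $\sum_{t=0}^{n-3}\binom\ell t$ broadcasts.

**Proof.** Let $w_1,\dots,w_J$ be the vertices relaxed in Lemma 3, and let $g^0=e_{n-1},g^1,\dots,g^J$ be the resulting vectors. Put

$$s=p^{\ell+1},\qquad\eta=\frac{s}{3J},\qquad T_0=\frac{\eta}{4M\Delta}.$$

Since $J\le2^\ell$, condition (4) gives $\kappa>144M^2\Delta J^3/s^2$. Equivalently,

$$\frac{4MJ}{\kappa\eta}<T_0. \tag{5}$$

The curvatures are built along the run, in phases $j=1,\dots,J$. In phase $j$, agent $w_j$ is *fast*, with curvature $\kappa$. The other agents are *slow*, with curvature $1$. The phase ends at the first instant after its start at which $w_j$ broadcasts and, once all broadcasts of that instant are made, $|\rho_{w_j}(\hat\phi)|\le\eta$. After phase $J$ all agents are slow. By causality, the signal so constructed reproduces the same run when it is fixed in advance.

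Suppose that the run halves the disagreement within the bound $M$ at time $T$, with fewer than $J$ broadcasts. Then $(0,T)$ consists of at most $J$ holds, and phase $J$ does not end before $T$. Consider only times before $T_1=\min\{T,T_0\}$.

*(i) Slow agents hardly change their held values.* A slow agent has speed at most $2M\Delta$, so it travels at most $\eta/2$ while it is slow. Each of its slow periods begins at time $0$ or with its own broadcast. Therefore, throughout phase $j$, including its last instant, every coordinate of $\hat\phi$ other than $w_j$ stays in an interval of length $\eta/2$.

*(ii) The held vector follows the relaxation sequence.* Let $y^j$ be the value of $\hat\phi$ at the end of phase $j$, and put $y^0=g^0$. The coordinate $y^j_{w_j}$ is within $\eta$ of the mean of $y^j$ over the neighbors of $w_j$. The coordinate $g^j_{w_j}$ equals the mean of $g^{j-1}$ over the same neighbors. Together with (i), this gives

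$$\|y^j-g^j\|_\infty\le\|y^{j-1}-g^{j-1}\|_\infty+\tfrac32\eta .$$

At the start of phase $j$ we therefore have $\rho_{w_j}(\hat\phi)\ge s-3(j-1)\eta>\eta$.

*(iii) Every hold is short.* We have $|\rho_{w_j}(\hat\phi)|>\eta$ at the start of phase $j$, and after each broadcast of $w_j$ that does not end the phase. By (i), the broadcasts of the other agents change this residual by at most $\eta/2$ in the meantime. So on every hold, the fast agent moves in one direction at speed at least $\kappa\eta/2$. It stays in $[-M,M]$, so the hold lasts at most $4M/(\kappa\eta)$.

By (5), $T_1<T_0$, and hence $T_1=T$. Agents $n-1$ and $n$ are always slow. Thus $S(T)\ge1-\eta>1/2$, a contradiction. ∎

**Remark 1.** For a fixed graph and a fixed $M$, Theorem 1 gives $\Omega((\log\kappa)^{n-3})$ broadcasts. So for $n\ge4$, no number of broadcasts suffices for all $\kappa$. Taking $\ell=n-3$ gives $2^{n-3}$ broadcasts. On a path or a ring, (4) reads $\kappa>36M^2\,128^{\ell+1}$. For $\kappa>4608M^2$, the lower bound there is at least

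$$\min\Big\{2^{n-3},\ \tfrac17\big(\kappa/M^2\big)^{1/7}\Big\}.$$

Next, we fix the costs and allow the trigger to know them. The held values need not even be samples.

**Definition 2.** A one-to-all run is *digital*, with finite alphabet $Q\subset\mathbb R$ and dead band $\beta>0$, if two conditions hold. All held values lie in $Q$. Moreover, $\hat\phi_i$ changes only after $\phi_i$ has traveled a distance of at least $\beta$ since the previous change, or since time $0$.

This covers exact samples taken at finitely many levels, and finite quantizers with hysteresis.

**Theorem 2.** Under Assumption 1, use the labels of Lemma 2. For every finite $Q\supseteq\{0,1\}$, every $\beta>0$ and every $M\ge1$, there are fixed costs $f_i(x)=h_ix^2/2$ with the following property. Every digital one-to-all run from $\phi(0)=e_{n-1}$ that halves the disagreement within the bound $M$ makes at least $\mathrm{Fib}_{n+1}-2$ broadcasts.

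**Proof.** Put $J=\mathrm{Fib}_{n+1}-2$. Let $\eta$ and $A$ be the smallest nonzero value and the largest value of $|(Lv)_i|$, over all $i$ and all $v\in Q^n$. Choose $K>1$ with

$$\frac{2MAJ}{K\eta}<\min\{\beta,1/4\}. \tag{6}$$

Set $h_n=1$, and $h_k=K^{n-1-k}$ for $k\le n-1$. Suppose that a run succeeds at time $T$ with fewer than $J$ broadcasts. We ignore broadcasts that change nothing, so $(0,T)$ consists of at most $J$ holds.

*(i) The order of the broadcasts is forced.* Call a hold with vector $v$ *balanced* if $(Lv)_i=0$ for all $i\le n-2$. Otherwise, its *level* is the least $k$ with $(Lv)_k\ne0$.

A hold of level $k$ lasts at most $2M/(h_k\eta)$. During it, the agents $i<k$ are at rest, and each agent $i>k$ travels at most $2MA/(K\eta)$. If no hold were balanced, then by (6) agents $n-1$ and $n$ would each travel less than $1/4$, and $S(T)>1/2$. So some hold is balanced. Let $v^0,\dots,v^N$ be the held vectors up to and including the first balanced one. Then $N<J$.

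We claim that each of the first $N$ holds ends with a change by its level agent alone. Assume this for the earlier holds, and let $i$ be any agent other than the current level agent. Every earlier hold of level $i$ ended with a change of $\hat\phi_i$. So since its last change, agent $i$ has seen only holds of other levels. By (6), it has traveled less than $\beta$ and cannot change. This proves the claim.

*(ii) The forced sequence is long.* Prepend $v^{-1}=0$. Let $B_k$ be the number of changes of coordinate $k$ along $v^{-1},\dots,v^N$. Then $B_{n-1}=1$ and $B_n=0$.

Fix $k\le n-2$, and call $v$ *$k$-harmonic* if $(Lv)_i=0$ for all $i\le k$. Consider a change of a coordinate $j\in\{k+1,k+2\}$. By (i), the vector just before it is $k$-harmonic. Follow the sequence to the next $k$-harmonic vector, which exists because $v^N$ is one. All further changes in this stretch are in coordinates at most $k$. In particular, different starting changes give disjoint stretches.

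The difference of the two end vectors is $k$-harmonic. It is nonzero at $j$ and zero at every other vertex above $k$. By Lemma 2, the set $\{1,\dots,k\}$ is connected and adjacent to $j$. The strong maximum principle then shows that the difference is nonzero at $k$. Hence coordinate $k$ changes in each stretch, and

$$B_k\ge B_{k+1}+B_{k+2}.$$

It follows that $B_k\ge\mathrm{Fib}_{n-k}$. Therefore $N=\sum_{k\le n-2}B_k\ge\mathrm{Fib}_{n+1}-2=J$, a contradiction. ∎

**Remark 2.** Some hypothesis of this kind is necessary. Suppose that the costs are fixed, quadratic and known, and that samples have infinite precision. Sample synchronously, with periods equal to the reciprocals of the distinct positive eigenvalues of $\operatorname{diag}(h)L$, largest eigenvalue first. This is finite-time consensus [19]. It reaches the optimum in at most $n-1$ rounds, and $\phi^\top L\phi$ never increases. Theorems 1 and 2 show that such exact cancellation cannot be made robust to varying curvature or to finite precision.

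## 4. The One-to-One Strategy

In Section 3, a stiff agent can stop only by changing the value seen by all its neighbors, and this disturbs all of them. With one value per link, it can pass its surplus to one neighbor at a time and stop as soon as its net inflow is zero.

Fix a grid size $\delta>0$. Each agent numbers its neighbors $0,\dots,d_i-1$ and keeps two counters, $p_i^+$ and $p_i^-$. Both counters run forward through the same cyclic order.

**Algorithm 1.** Round-robin one-to-one triggering at agent $i$.

> **Require:** Send $\hat\phi_i^j=\delta\lfloor\phi_i(0)/\delta\rfloor$ to every neighbor $j$. Set $p_i^+=p_i^-=0$.
>
> **Ensure:** Follow (2), and apply these rules whenever possible.
>
> **Up.** Let $j$ be neighbor number $p_i^+\bmod d_i$. If $\dot x_i>0$ and $\phi_i=\hat\phi_i^j+\delta$, set $\hat\phi_i^j=\phi_i$, notify $j$, and increase $p_i^+$ by one.
>
> **Down.** Let $j$ be neighbor number $p_i^-\bmod d_i$. If $\dot x_i<0$ and $\phi_i=\hat\phi_i^j-\delta$, set $\hat\phi_i^j=\phi_i$, notify $j$, and increase $p_i^-$ by one.
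>
> Simultaneous events are handled one at a time, in any order. The rates $\dot x$ are recomputed after each event.

After initialization, each message is an exact sample and is encoded by one bit. An agent needs only its own marginal cost and the held values on its own links.

**Theorem 3.** Let Assumption 1 and either Assumption 2 or Assumption 3 hold. Run Algorithm 1, and let

$$c_0=\frac1{2\delta}\sum_i|\dot x_i(0)|,\qquad\text{so that}\quad c_0\le m\lceil S(0)/\delta\rceil .$$

(i) The run exists for all $t\ge0$, and each directed link has a positive minimum inter-event time. The marginal costs stay in the smallest interval with endpoints in $\delta\mathbb Z$ that contains their initial values.

(ii) There is a least time $T^*<\infty$ such that $S(t)\le8H\delta$ for all $t\ge T^*$. At most $28Hc_0$ messages are sent in $(0,T^*)$. Agent $i$ sends at most $d_i(16rc_0+4H)$ of them.

(iii) Under Assumption 2,

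$$T^*\le\frac{2}{\mu\lambda_2}\ln\Big(1+\frac{S(0)^2}{16H\delta^2}\Big).$$

**Proof.** In parts (i) and (ii), marginal costs are measured in units of $\delta$. Write $q_{ij}\in\mathbb Z$ for the held values, and put

$$\sigma_i=\sum_{j\in\mathcal N_i}(q_{ji}-q_{ij}),\qquad z_i=\frac1{d_i}\sum_{j\in\mathcal N_i}q_{ij}.$$

Then $\dot\phi_i=h_i\sigma_i$ and $\sum_i\sigma_i=0$. Initially, each edge contributes at most $2\lceil S(0)\rceil$ to $\sum_i|\sigma_i|$, which gives the stated bound on $c_0$.

**(i)** Let $p_{ij}^\pm$ be the numbers of up- and down-messages sent from $i$ to $j$. The cyclic order gives

$$|p_{ij}^\pm-p_i^\pm/d_i|<1. \tag{7}$$

Up to a sign that does not depend on $j$, the difference $p^+_{ij}-p^-_{ij}$ counts one residue class modulo $d_i$ in the interval between $p_i^-$ and $p_i^+$. So for any values of the counters, the held values of one agent differ by at most $1$. This would remain true after one more message. Hence the Up rule always addresses a smallest held value of the agent, and the Down rule a largest one.

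Consequently, $\phi_i$ cannot pass above $\min_jq_{ij}+1$ or below $\max_jq_{ij}-1$. Therefore

$$|\phi_i-q_{ij}|\le1,\qquad|\phi_i-z_i|\le1,\qquad|q_{ij}-z_i|\le1. \tag{8}$$

Suppose that all held values in the network are at most an integer $b$. An up-message requires $\sum_jq_{ij}<\sum_jq_{ji}\le d_ib$, so the value being raised is at most $b-1$. Thus the largest held value never increases. Likewise, the smallest never decreases. By (8),

$$S(t)\le S(t')+4\qquad(t\ge t'). \tag{9}$$

Take $b=\lceil\max_i\phi_i(0)\rceil$. If $\phi_i>b$, then (8) forces all $q_{ij}=b$, and so $\sigma_i\le0$. Hence $\phi_i$ never exceeds $b$. The lower bound is symmetric.

The curvatures and the speeds are therefore bounded along the run. Between two messages on one link, $\phi_i$ must move by $1$. This gives a positive minimum inter-event time on each link, and existence for all $t\ge0$.

**(ii)** Regard $[\sigma_i]_+$ as a number of positive tokens at $i$, and $[-\sigma_i]_+$ as a number of negative tokens. There are $c=\frac12\sum_i|\sigma_i|$ tokens of each sign. An up-message from $i$ to $j$ moves a positive token from $i$ to $j$, and a down-message moves a negative token. Opposite tokens cancel when they meet. So $c$ starts at $c_0$ and never increases.

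*Few tokens imply small disagreement.* We have

$$(Lz)_i=-\sigma_i+\sum_{j\in\mathcal N_i}(q_{ji}-z_j).$$

By (8), $\sum_i[(Lz)_i]_+\le c+2m$. Once $c<4m$, Lemma 1(a) and (8) give, at that time and all later times,

$$S\le6H+2\le8H. \tag{10}$$

*A potential that drops with every message.* Correct the token counts by the shares that the round-robin order has yet to deliver:

$$y_i^\pm=[\pm\sigma_i]_++\sum_{j\in\mathcal N_i}\Big(\frac{p_j^\pm}{d_j}-p_{ji}^\pm\Big).$$

The corrections sum to zero over $i$. By (7), the correction at $i$ is at most $d_i$ in absolute value. Hence

$$\mathbf 1^\top y^\pm=c,\qquad\|y^\pm\|_1\le c+2m .$$

With $G$ from Lemma 1(b), define

$$\Xi=(y^+)^\top Gy^-,\qquad W=6rc-\Xi/c .$$

Since $m\ge2$, whenever $c\ge4m-1$ we have

$$|\Xi|\le r(c+2m)^2\le3rc^2,\qquad\text{and so}\quad W\ge0. \tag{11}$$

We show that each message sent while $c\ge4m$ lowers $W$ by at least $1/(4m)$. By symmetry, it suffices to consider an up-message from $i$ to $j$. Primes denote values after the message.

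Put $\bar y=y^+-Le_i/d_i$. Since $\sigma_i>0$, we have $y_i^-\le d_i$. Lemma 1(b) then gives

$$\bar y^\top Gy^-=\Xi-\frac{(LGy^-)_i}{d_i}=\Xi-\frac{y_i^-}{d_i}+\frac c{2m}\ge\Xi+\frac c{4m}. \tag{12}$$

The message raises the correction in $y^+$ by $1/d_i$ at every neighbor of $i$, and also lowers it by $1$ at $j$. There are two cases.

If $\sigma_j\ge0$, the token moves without cancellation. Then $(y^+)'=\bar y$, $(y^-)'=y^-$ and $c'=c$. The assertion follows from (12).

If $\sigma_j<0$, then $(y^+)'=\bar y-e_j$, $(y^-)'=y^--e_j$ and $c'=c-1$. Therefore

$$\Xi'=\bar y^\top Gy^--e_j^\top G\big((y^+)'+y^-\big)\ge\Xi+\frac c{4m}-2r(c+2m)\ge\Xi+\frac c{4m}-3rc .$$

By (11), $|\Xi'/c'-\Xi'/c|=|\Xi'|/(cc')\le3r$. It follows that $\Xi'/c'\ge\Xi/c+1/(4m)-6r$. The term $6rc$ drops by $6r$, so again $W'\le W-1/(4m)$.

*Counting the messages.* If $c_0<4m$, then $T^*=0$ by (10). Otherwise, the corrections vanish initially, so $W$ starts at no more than $7rc_0$. By (11), at most $4m\cdot7rc_0=28Hc_0$ messages are sent while $c\ge4m$.

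As long as $c\ge1$, some $\phi_i$ rises at speed at least $\mu$. By (8), a message then occurs within time $2/\mu$. So $c$ falls below $4m$ in finite time. By (10), $T^*$ is finite, and every message before $T^*$ is sent while $c\ge4m$. This proves the bound on the total.

Now let $v_i=(p_i^++p_i^-)/d_i$, evaluated after the last message in $(0,T^*)$. Each message sent by $i$ lowers $|\sigma_i|$ by one, and each message it receives raises $|\sigma_i|$ by at most one. By (7),

$$d_iv_i\le|\sigma_i(0)|+\sum_{j\in\mathcal N_i}(v_j+2).$$

Lemma 1(a) gives $\operatorname{osc}(v)\le r(2c_0+4m)$. Also $\min_iv_i\le28Hc_0/(2m)=14rc_0$. Hence $v_i\le16rc_0+4H$.

**(iii)** Return to the original units. Put $V=F(x)-F(x^*)$, $E=\phi^\top L\phi$ and $a=16mH\delta^2$. Let $\bar\phi$ be the mean of $\phi$. Strong convexity and feasibility give

$$V\le\frac{\|\phi-\bar\phi\mathbf 1\|^2}{2\mu}\le\frac{E}{2\mu\lambda_2}.$$

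While $S>4H\delta$, Lemma 1(a) gives $E\ge a\ge16m\delta^2$. Summing over the edges and using (8), we get

$$\dot V=-\sum_{\{i,j\}}(\phi_i-\phi_j)\big(\hat\phi_i^j-\hat\phi_j^i\big)\le-E+2\delta\sqrt{mE}\le-E/2 .$$

During this time, $Y=2\mu\lambda_2V+a$ satisfies $a\le Y\le2E$ and $\dot Y\le-\mu\lambda_2Y/2$. Moreover, $Y(0)\le mS(0)^2+a$. So $S$ reaches $4H\delta$ no later than the time stated in (iii). By (9), it then stays at most $(4H+4)\delta\le8H\delta$. ∎

**Corollary 1 (separation).** On every instance of Theorems 1 and 2, Algorithm 1 with $\delta=1/\lceil16H\rceil$ halves the disagreement within the bound $1$. It uses at most $476\Delta H^2$ one-bit messages, all of which are exact samples. This is $O(n^7)$ on every graph and $O(n^4)$ on a ring.

**Proof.** The initial values $0$ and $1$ lie on the grid, so no rounding occurs. We have $8H\delta\le1/2$ and $c_0=d_{n-1}/\delta\le17\Delta H$. Apply Theorem 3. ∎

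For arbitrary initial data with $S(0)>0$, the choice $\delta=S(0)/(16H)$ halves the disagreement with at most $476mH^2$ messages after the rounded initial values.

**Remark 3.** Algorithm 1 has a finite alphabet and a dead band on each link. For initial data on the grid, the dead band can also be imposed per agent, exactly as in Definition 2. In grid units, let agent $i$ change the addressed value by $\pm1$ when $\phi_i=z_i\pm1/d_i$ and $\pm\sigma_i>0$. The range bound still holds, because $\phi_i>b$ forces $z_i=b$. The proof of (ii) is unchanged, since it uses only the signs of the $\sigma_i$, the cyclic order, and the bounds $|\phi_i-z_i|\le1$ and $|q_{ij}-z_i|\le1$.

Theorem 3 does not say that the messages stop after $T^*$. An internal dynamic variable lets the agents detect that $T^*$ has passed, and then refine the grid. Suppose that they have synchronized clocks and know $H$, a number $R>0$ with $S(0)\le R$, and a number $\nu$ with $0<\nu\le\mu\lambda_2$. Put $\bar T=(2/\nu)\ln(1+16H)$.

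**Algorithm 2.** Dynamic one-to-one triggering.

> **For** stages $s=0,1,2,\dots$:
>
> 1. Start Algorithm 1 from the current state, with $\delta_s=2^{-s}R/(16H)$.
> 2. Agent $i$ sets $\Gamma_i=\lfloor276H^2d_i\rfloor$. It lowers $\Gamma_i$ by one with each up- or down-message that it sends.
> 3. The stage ends after time $\bar T$, or as soon as some $\Gamma_i$ is negative. In the second case, that agent floods a restart pulse, which each agent forwards once.

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 2 has no Zeno behavior, and it keeps $\sum_ix_i=D$ and $x_i\in X_i$ at all times. Stage $s$ begins no later than $s\bar T$ and uses at most $560mH^2$ messages. From its beginning onward,

$$\max_i|x_i-x_i^*|\le2^{1-s}R/\mu .$$

Each message after time $0$ has $O(1)$ bits. Thus any accuracy $\varepsilon\le R/\mu$ is reached with $O\big(mH^2\log(2R/(\mu\varepsilon))\big)$ messages, with no dependence on an upper bound for the curvatures.

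**Proof.** Put $R_s=2^{-s}R$, and suppose that $S\le R_s$ at the start of stage $s$. Apply Theorem 3 to this stage. Then $c_0\le17mH$, so $16rc_0+4H\le276H^2$. By part (ii), no $\Gamma_i$ becomes negative before $T^*$. By part (iii), $T^*\le\bar T$. So the stage ends at or after $T^*$, when $S\le8H\delta_s=R_{s+1}$. By induction, this holds for all stages.

By part (i), $S\le R_s+2\delta_s\le2R_s$ during stage $s$. The error bound follows from (3).

A stage contains at most $552mH^2+1$ up- and down-messages, $2m$ pulses and $2m$ initial values. For $s\ge1$, (8) shows that each initial value is within two new grid steps of the previous value on its link. So it can be sent with $O(1)$ bits.

Since $\sum_s\delta_s<\infty$, the marginal costs stay in one compact interval. Hence each $x_i$ stays in a compact subset of $X_i$, and the curvatures along the run are bounded by some $\bar h$. In stage $s$ we have $|\dot x_i|\le18H\Delta\delta_s$. Two up- or down-messages on one link in the same stage are therefore at least $\tau=1/(18H\Delta\bar h)$ apart. A stage ended by a counter contains two such messages. Every stage thus lasts at least $\min\{\bar T,\tau\}$, which excludes Zeno behavior. ∎

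## 5. Numerical Example

The following values are computed directly from the rules and bounds above. They are not simulations.

**Case 1. Two stiff agents on a ring.** Take the ring $1$–$2$–$3$–$4$–$1$ with $\phi(0)=e_3$. Consider the limit in which agents 3 and 4 are too slow to move appreciably.

Under one-to-all triggering, let each stiff agent broadcast the value that brings it to rest. Agents 2 and 1 then alternate, sending $1/2,\ 1/4,\ 5/8,\ 5/16,\dots$. Each broadcast sets the other agent in motion, and the exchange does not end.

Now use Algorithm 1 with $\delta=1/2$. Let agent 2 use the order $(1,3)$ and agent 1 the order $(2,4)$. Table 2 shows the run. After five messages, both stiff agents are exactly at rest, while resource flows through them from agent 3 to agent 4.

**Table 2.** The one-to-one run in Case 1.

| Message | Value sent | $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)$ afterwards |
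|---|---|---|
| (start) | | $(0,2,-4,2)$ |
| $2\to1$ | $1/2$ | $(1,1,-4,2)$ |
| $2\to3$ | $1/2$ | $(1,0,-3,2)$ |
| $1\to2$ | $1/2$ | $(0,1,-3,2)$ |
| $2\to1$ | $1$ | $(1,0,-3,2)$ |
| $1\to4$ | $1/2$ | $(0,0,-3,3)$ |

**Case 2. Worst-case counts on rings.** With $H=n^2/4$ and a coordinate vector as the initial state, the bound $28Hc_0$ equals $56n^4$. Table 3 compares it with the lower bounds. Those bounds require condition numbers that are at least exponential in $n$.

**Table 3.** Transmissions needed to halve the disagreement (rounded).

| $n$ | One-to-one, upper bound | One-to-all, Theorem 1 | One-to-all, Theorem 2 |
|---|---|---|---|
| 50 | $3.5\times10^{8}$ | $1.4\times10^{14}$ | $2.0\times10^{10}$ |
| 100 | $5.6\times10^{9}$ | $1.6\times10^{29}$ | $5.7\times10^{20}$ |
| 200 | $9.0\times10^{10}$ | $2.0\times10^{59}$ | $4.5\times10^{41}$ |

## 6. Conclusions

For the Laplacian-gradient flow on any connected undirected network, one sample per link is enough to halve the disagreement with polynomially many messages, whatever the curvatures are. One sample per agent needs exponentially many broadcasts in the worst case, if the marginal costs must stay bounded and either the curvatures vary unpredictably or the held values are digital. The advantage suggested in [5] is therefore real in these settings.

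The lower bounds concern the flow (2). They do not apply to protocols that use broadcasts to carry addresses or intermediate computations. The polynomial in Theorem 3 is not claimed to be optimal. Directed graphs remain open, because the potential uses the symmetry of $G$. Communication delays and vector-valued resources are also left for future work.
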